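\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Threshold Policies for Uplink-Downlink Scheduling with\\
Unequal Channels or Intermittent Energy Harvesting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a scalar wireless networked control system in which an energy
harvesting sensor schedules the uplink and downlink channels of a half-duplex
controller. Dutta and Singh modeled this system as a discounted Markov decision
process (MDP). They showed that the downlink should be used when the magnitude
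of the plant state exceeds a threshold, assuming that both channels have the
same drop probability and that energy arrives in every slot. We relax both
assumptions in the same MDP, under a finiteness condition on the optimal cost.
(i) If energy arrives in every slot, a threshold policy is optimal for every
pair of drop probabilities, every symmetric unimodal noise density, and every
cost that is nondecreasing in the magnitude of the state. At nonzero battery
levels the threshold is nondecreasing in the age of the packet.
(ii) For Gaussian noise and quadratic cost we allow any i.i.d.\ harvest,
including slots with no energy. Let $a$ be the plant gain, $\beta$ the discount
factor, and $p_2$ the downlink drop probability. The threshold structure holds
at every age if $\beta a^2(1+p_2)\le1$ or if $p_2$ is small enough. If
$|a|\ge1$ and both drop probabilities are below one, it holds at all but
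finitely many ages, and we find the asymptotic size of the thresholds.
(iii) Exceptional ages do occur: we give an example with unequal channels and
intermittent energy in which no threshold policy is optimal.
\end{abstract}

\noindent\textbf{Keywords:} Wireless networked control system, half-duplex
scheduling, energy harvesting, Markov decision process, threshold structure.

\section{Introduction}

\subsection{Literature Review}
A wireless networked control system (WNCS) closes its loop over two channels.
Measurements reach the controller on the uplink, and commands reach the
actuator on the downlink. A half-duplex controller can use only one channel in
each slot, so a better estimate is paid for with a later control action. If the
sensor runs on harvested energy, a measurement also uses energy that may be
needed later. A threshold structure reduces this scheduling problem to the
choice of one number for each packet age and battery level.

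\emph{Policies for a single link}: Threshold rules in the estimation error are
optimal for remote estimation of a scalar process~\cite{lipsa}, also with an
energy harvesting sensor~\cite{nayyar}. The work~\cite{folding} gives general
conditions under which value functions and optimal policies are even and
quasi-convex. The work~\cite{leong} treats packet drops together with energy
harvesting, with decisions based on the error covariance. More recent threshold
results concern scalar control under a communication budget~\cite{etcibasi},
the choice between two channels for remote estimation~\cite{hybrid}, and the
age of actuation of an energy harvesting actuator~\cite{nikkhah}. These works
do not schedule a half-duplex controller.

\emph{Policies for interfering links}: The work~\cite{imer} obtains a threshold
rule for the choice between measuring and controlling over lossless channels.
The work~\cite{huang} allows packet drops and obtains a switching rule that
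depends on packet ages, but not on the plant state.

The closest work is that of Dutta and Singh~\cite{ds}, whose scheduler observes
the plant state, the packet age and the battery level. For Gaussian noise and
quadratic cost, \cite[Theorem 1]{ds} shows that the downlink is optimal above a
threshold on the magnitude of the state. Its proof compares the costs of the
two transmissions, and the terms that describe a failed transmission cancel.
The cancellation has two causes. First, both channels have the same drop
probability. Second, the harvest takes values in $\{1,\ldots,L\}$, so the
battery is never empty after the first slot and its level does not affect the
future cost. If a slot can bring no energy, a difference of value functions at
adjacent battery levels remains. The sign of this difference is known, but the
comparison needs the sign of its derivative. We know of no later work that
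removes either restriction.

\subsection{Contributions}
We use the MDP of~\cite{ds}, with separate drop probabilities for the two
channels and a general harvest distribution.

1) When energy arrives in every slot, Theorem~\ref{th:one} proves the threshold
structure for all pairs of drop probabilities, all symmetric unimodal noise
densities, and all costs that are nondecreasing in the magnitude of the state.
At nonzero battery levels the thresholds are nondecreasing in the age. This
contains \cite[Theorem 1]{ds}.

2) For Gaussian noise, quadratic cost and any i.i.d.\ harvest,
Theorem~\ref{th:two} proves the structure at every age when the plant gain or
the downlink drop probability is small enough.

3) In the same setting, let $|a|\ge1$ and let both drop probabilities be below
one. Theorem~\ref{th:three} proves the structure at all but finitely many ages.
The thresholds are asymptotically proportional to the standard deviation of the
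noise accumulated since the packet was sampled. The proportionality constant is
nondecreasing in the battery level, and has a closed form when energy arrives
in every slot.

4) Theorem~\ref{th:four} shows that the structure can fail when unequal
channels and intermittent energy occur together. Hence neither the harvest
condition in 1) nor the exceptional ages in 3) can be removed in general.

The proofs of 1) and 3) compare ``uplink, then downlink'' with ``downlink, then
uplink.'' Interchange arguments of this kind are classical in stochastic
scheduling; see~\cite{vwb}. We do not settle whether exceptional ages can occur
when the two drop probabilities are equal.

\textit{Notation}: $\Z_+$ and $\R_+$ are the nonnegative integers and reals. We
write $\wedge$ and $\vee$ for minimum and maximum, $y^+=y\vee0$, and $0^0=1$.
The class $\cM$ consists of the even functions on $\R$ that are nondecreasing
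on $\R_+$.

\section{Problem Formulation}

\subsection{System Model}
In a slot with no control input the plant moves from $x$ to $ax+w$, where the
noise $w$ is i.i.d. The scheduler idles ($u=0$), uses the uplink ($u=1$), or
uses the downlink ($u=2$).

\textit{Channels}: Uplink and downlink packets are dropped with probabilities
$p_1$ and $p_2$. We put $q_i=1-p_i$.

\textit{Battery}: The battery level is $b\in\{0,\ldots,B\}$, with $B\ge1$. The
uplink requires $b\ge1$. The harvest $\ell\in\Z_+$ is i.i.d.\ with distribution
$(\pi_\ell)$, and the next level is $(b+\ell-\one\{u=1\})\wedge B$. Noise, drops
and harvests are mutually independent, and independent across slots.

\textit{Packets}: Let $\tau\in\Z_+$ be the age of the packet held by the
controller. We write $\tau=\infty$ if it holds none, which is the case $y=0$
of~\cite{ds}. The downlink requires $\tau<\infty$. The pair $(x,\tau)$ moves to
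\begin{equation}\label{kernel}
\begin{cases}
(ax+w,\,1)&\text{after a successful uplink},\\
(\zeta_\tau,\,\infty)&\text{after a successful downlink},\\
(ax+w,\,\tau+1)&\text{otherwise}.
\end{cases}
\end{equation}
Here $\zeta_\tau$ is an independent draw from the law of
$\sum_{i=0}^{\tau}a^iw_i$, the noise that a deadbeat command of age $\tau$
leaves uncancelled.

The independent draw is the convention of~\cite{ds}, where its variance is
written for unit noise variance. In the physical loop the sensor has already
observed part of this noise. All our results, like \cite[Theorem 1]{ds}, concern
the transition law~\eqref{kernel}.

\subsection{Cost Function}
For $\beta\in(0,1)$, the scheduler minimizes
$\E\sum_{t\ge0}\beta^tc(x(t))$ over history-dependent policies. Let
$V^b_\tau(x)$ be the optimal cost from the state $(x,\tau,b)$. Define
\[
(Pf)(x)=\E f(ax+w),\qquad \gamma=\beta a^2 .
\]
The next two assumptions are in force throughout.

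\begin{assumption}\label{as:shape}
The noise has an even density that is nonincreasing on $\R_+$, and
$0\le c\in\cM$.
\end{assumption}

\begin{assumption}\label{as:finite}
$(P^tV^b_\infty)(x)<\infty$ for all $t\in\Z_+$ and all $x,b$.
\end{assumption}

The \emph{Gaussian-quadratic case} is $w\sim\mathcal N(0,\sigma^2)$ with
$\sigma>0$, and $c(x)=x^2$. In this case Assumption~\ref{as:finite} only says
that the optimal cost is finite, as is assumed in~\cite{ds}; see
Proposition~\ref{pr:slope}a). It holds, for example, whenever $\gamma<1$. The
model of~\cite{ds} is the Gaussian-quadratic case with $p_1=p_2$ and $\pi_0=0$.

\section{MDP Formulation}

\subsection{Value Iteration}
For a family $f^b$ indexed by the battery level, let
$\bar f^b=\sum_\ell\pi_\ell f^{(b+\ell)\wedge B}$. Starting from
$V^b_{0,\tau}=0$, define
\[
H^b_{n,\tau}=P\bar V^b_{n,\tau+1},\qquad
g^b_{n,\tau}=\E\,\bar V^b_{n,\infty}(\zeta_\tau).
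\]
Let $V^b_{n+1,\tau}$ be the minimum, over the admissible actions, of
\begin{equation}\label{Q}
\begin{aligned}
Q^b_{n,\tau}(\cdot\,;0)&=c+\beta H^b_{n,\tau},\\
Q^b_{n,\tau}(\cdot\,;1)&=c+\beta\bigl(p_1H^{b-1}_{n,\tau}+q_1H^{b-1}_{n,0}\bigr),\\
Q^b_{n,\tau}(\cdot\,;2)&=c+\beta\bigl(p_2H^b_{n,\tau}+q_2g^b_{n,\tau}\bigr).
\end{aligned}
\end{equation}
For $b\ge1$ and $\tau<\infty$, the advantage of the downlink over the uplink is
$\beta$ times
\begin{equation}\label{Delta}
\Delta^b_{n,\tau}=p_1H^{b-1}_{n,\tau}+q_1H^{b-1}_{n,0}
-p_2H^b_{n,\tau}-q_2g^b_{n,\tau}.
\end{equation}
The same symbols without $n$ denote the quantities built from $V$. We omit
indices when a statement holds for all of them.

\begin{proposition}\label{pr:vi}
a) $V_n\uparrow V$ and $V=\min_uQ(\cdot\,;u)$. A measurable stationary policy
that attains this minimum is optimal.

b) $V^b_{n,\tau}$ and $V^b_\tau$ belong to $\cM$. They are nondecreasing in
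$\tau\in\Z_+\cup\{\infty\}$ and nonincreasing in $b$.
\end{proposition}

\begin{proof}
a) This is standard for nonnegative costs~\cite{hl}. The function $V_n$ is the
optimal $n$-slot cost, so $V_n\uparrow V_*\le V$. Monotone convergence and the
finiteness of the action set show that $V_*$ solves the optimality equation.
Iterating that equation under a minimizing policy, and dropping the nonnegative
terminal term, shows that this policy costs at most $V_*$.

b) Use induction in~\eqref{Q}. By Lemma~\ref{le:unimodal} in the appendix, $P$
preserves $\cM$ and $g^b_{n,\tau}$ is nondecreasing in $\tau$. Minima preserve
all three properties. Finally, the set of admissible actions grows with $b$ and
shrinks at $\tau=\infty$.
\end{proof}

By part b) and Assumption~\ref{as:finite}, all expectations of value functions
below are finite. We call an action \emph{optimal} at a state if it minimizes
$Q$ there.

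\subsection{Folding the MDP}
Since all value functions are even, one may fold the state space as
in~\cite{folding,ds}. In the Gaussian-quadratic case we fold by the map
$s=x^2$. From here on, in that case, even functions are regarded as functions
of $s$, and a dot denotes the right derivative in $s$. Define
\[
m_0=0,\qquad m_{n+1}=1+\gamma p_2m_n .
\]

\begin{proposition}\label{pr:slope}
In the Gaussian-quadratic case the following hold as soon as $V$ is finite.

a) $V^b_\tau$ is concave in $s$. There is a constant $C$ such that
$V^b_\tau(s)\le C(s+\sigma^2)$ for all $s,\tau,b$.

b) We have $m_n\le\dot V_n\le\sum_{i<n}\gamma^i$. Moreover $\gamma p_2<1$, and
\[
m:=\frac1{1-\gamma p_2}\ \le\ \dot V\ \le\ M:=1+2\gamma C .
\]
If $\gamma<1$, then also $\dot V\le1/(1-\gamma)$.

c) There are $C'<\infty$ and $\lambda\in(0,1)$ such that
$0\le V-V_n\le C'\lambda^n(s+\sigma^2)$ for all $s,\tau,b$.
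\end{proposition}

\begin{proof}
a) By Lemma~\ref{le:gauss} and induction, each $V_n$ is concave, and hence so
is $V$. The finite concave function $V^0_\infty$ grows at most linearly, and it
dominates every $V^b_\tau$.

b) The bounds on $\dot V_n$ follow by induction from~\eqref{Q} and
Lemma~\ref{le:gauss}. Since $V\ge m_ns$, the sequence $m_n$ is bounded. Thus
$\gamma p_2<1$ and $m_n\to m$. It remains to prove $\dot V\le M$. Concavity and
$V\ge0$ give $\dot V(s)\le V(s)/s\le C(1+\sigma^2/s)$. Lemma~\ref{le:gauss}
then gives $\dot H\le2Ca^2$, and~\eqref{Q} gives the claim.

c) We use the argument of~\cite{lr}. Put $\tilde c=s+\sigma^2$. Adding
$\sigma^2/(1-\beta)$ to $V_n$ and $V$ gives functions $\tilde V_n$ and
$\tilde V$ that satisfy the same equations with cost $\tilde c$. We have
$\tilde V\le C'\tilde c$ with $C'=C+1/(1-\beta)$. Let $\lambda=1-1/C'$. The
inequality $\tilde V_n\ge(1-\lambda^n)\tilde V$ holds for $n=0$, and it implies
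\[
\tilde V_{n+1}\ge\tilde c+(1-\lambda^n)(\tilde V-\tilde c)
\ge(1-\lambda^{n+1})\tilde V.\qedhere
\]
\end{proof}

\section{Structural Results}

\begin{definition}[Threshold Structure]
The threshold structure holds at $(\tau,b)$, $\tau<\infty$, if there is
$x^\star(\tau,b)\in[0,\infty]$ such that the downlink is optimal when
$|x|>x^\star(\tau,b)$ and is not optimal when $|x|<x^\star(\tau,b)$.
\end{definition}

In the Gaussian-quadratic case $Q$ is continuous, so the downlink is also
optimal at the threshold. If the structure holds at every $(\tau,b)$, there is
then an optimal threshold-type policy in the sense of~\cite{ds}.

The comparison with idling is immediate, because
\begin{equation}\label{idle}
Q^b_\tau(\cdot\,;0)-Q^b_\tau(\cdot\,;2)=\beta q_2(H^b_\tau-g^b_\tau)\in\cM .
\end{equation}
Thus the structure always holds at $b=0$. It holds at $b\ge1$ whenever
$\Delta^b_\tau\in\cM$.

\subsection{Energy in Every Slot}

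\begin{theorem}\label{th:one}
Let Assumptions~\ref{as:shape} and~\ref{as:finite} hold, let $\pi_0=0$, and let
$p_1,p_2\in[0,1]$. Then the threshold structure holds at every $(\tau,b)$. For
$b\ge1$ the threshold does not depend on $b$ and is nondecreasing in $\tau$,
and the uplink is optimal below it.
\end{theorem}

\begin{proof}
The next battery level is always at least $1$. By induction, $V^b_{n,\tau}$ is
the same for all $b\ge1$, while $H^b_{n,\tau}$ and $g^b_{n,\tau}$ are the same
for all $b\ge0$. We take $b\ge1$ and drop the superscript.

Since $H_{n,0}\le H_{n,\tau}$, the uplink is never worse than idling. Hence,
for $\tau<\infty$,
\begin{align}
V_{n+1,\tau}&=c+\beta\bigl[p_2H_{n,\tau}+q_2g_{n,\tau}+(\Delta_{n,\tau}\wedge0)\bigr]\label{viaD}\\
&=c+\beta\bigl[p_1H_{n,\tau}+q_1H_{n,0}-(\Delta_{n,\tau}\vee0)\bigr].\label{viaU}
\end{align}
Also $V_{n+1,\infty}=c+\beta(p_1PV_{n,\infty}+q_1H_{n,0})$. Since
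$a\zeta_\tau+w$ has the law of $\zeta_{\tau+1}$, this gives
\begin{equation}\label{grec}
g_{n+1,\tau}=\E\,(c+\beta q_1H_{n,0})(\zeta_\tau)+\beta p_1g_{n,\tau+1}.
\end{equation}

We prove the following by induction on $n$, for all finite $\tau$:
\begin{itemize}
\item[I1)] $\Delta_{n,\tau}\in\cM$;
\item[I2)] $\Delta_{n,\tau+1}\le\Delta_{n,\tau}$;
\item[I3)] $V_{n,\tau+1}-V_{n,\tau}\in\cM$.
\end{itemize}
They hold for $n=0$. Assume them for $n$. By~\eqref{Delta},
\[
\Delta_{n+1,\tau}
=P\bigl[p_1V_{n+1,\tau+1}+q_1V_{n+1,1}-p_2V_{n+1,\tau+1}\bigr]-q_2g_{n+1,\tau}.
\]
Expand the first two terms in the bracket by~\eqref{viaD}, the third
by~\eqref{viaU}, and $g_{n+1,\tau}$ by~\eqref{grec}. This is the interchange
step. The two terms $\beta p_1p_2H_{n,\tau+1}$ cancel, and so do the two terms
$\beta p_1q_2g_{n,\tau+1}$. We obtain
\begin{equation}\label{key}
\Delta_{n+1,\tau}=PJ_n+\beta P\Lambda(\Delta_{n,\tau+1})
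-q_2\,\E\,(c+\beta q_1H_{n,0})(\zeta_\tau),
\end{equation}
where
\begin{align*}
\Lambda(y)&=p_1(y\wedge0)+p_2(y\vee0),\\
J_n&=q_2c+\beta q_1\bigl[p_2(H_{n,1}-H_{n,0})+q_2g_{n,1}+(\Delta_{n,1}\wedge0)\bigr].
\end{align*}
The function $\Lambda$ is nondecreasing. The function $J_n$ does not depend on
$\tau$, and it belongs to $\cM$ by I1) and I3). The last expectation
in~\eqref{key} does not depend on $x$, and it is nondecreasing in $\tau$ by
Lemma~\ref{le:unimodal}. Thus I1) and I2) hold for $n+1$.

For I3), put
\[
D_1=p_1(H_{n,\tau+1}-H_{n,\tau}),\qquad
D_2=p_2(H_{n,\tau+1}-H_{n,\tau})+q_2(g_{n,\tau+1}-g_{n,\tau}).
\]
Both belong to $\cM$ by I3), and
$D_2-D_1=\Delta_{n,\tau}-\Delta_{n,\tau+1}\ge0$ by I2). Subtract~\eqref{viaU}
from the uplink cost at age $\tau+1$, and~\eqref{viaD} from the downlink cost.
This gives
\begin{align*}
V_{n+1,\tau+1}-V_{n+1,\tau}
&=\beta\min\bigl\{D_1+(\Delta_{n,\tau}\vee0),\ D_2-(\Delta_{n,\tau}\wedge0)\bigr\}\\
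&=\beta\min\bigl\{D_1+(\Delta_{n,\tau}\vee0),\ D_2\bigr\}.
\end{align*}
The second equality holds because both minima equal $D_1$ where
$\Delta_{n,\tau}<0$. The last expression belongs to $\cM$, which completes the
induction.

Letting $n\to\infty$, we find that $\Delta_\tau$ belongs to $\cM$ and is
nonincreasing in $\tau$. For $b\ge1$ the downlink is optimal exactly where
$\Delta_\tau\ge0$, and the uplink is optimal elsewhere. The case $b=0$
is~\eqref{idle}.
\end{proof}

\subsection{Intermittent Energy}
We now allow $\pi_0>0$, and work in the Gaussian-quadratic case. Stored energy
then has value, and idling can be strictly better than both transmissions.

\begin{theorem}\label{th:two}
Consider the Gaussian-quadratic case with finite optimal cost, any harvest
distribution and any $p_1$. The threshold structure holds at every $(\tau,b)$
if
\[
\text{a) }\ \gamma(1+p_2)\le1,\qquad\text{or}\qquad
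\text{b) }\ p_2(1+2\gamma C)\le1,
\]
with $C$ as in Proposition~\ref{pr:slope}. With the other parameters fixed, b)
holds for all sufficiently small $p_2$.
\end{theorem}

\begin{proof}
If $\dot V\le M'$, then~\eqref{Delta} and Lemma~\ref{le:gauss} give
$\dot\Delta^b_\tau\ge a^2(m-p_2M')$. So it suffices that $p_2M'\le m$. Under
b), take $M'=M$ and use $m\ge1$. Under a), either $p_2=0$, which is covered by
b), or $\gamma<1$. In the latter case take $M'=1/(1-\gamma)$. The required
inequality becomes $\gamma(1-p_2^2)\le1-p_2$, which follows from a).

Finally, $Q(\cdot\,;0)\wedge Q(\cdot\,;2)=c+\beta[H-q_2(H-g)^+]$. Hence the
operator in~\eqref{Q} is nondecreasing in $p_2$, and so is $V$. A constant $C$
that is valid for one value of $p_2$ is therefore valid for all smaller values.
\end{proof}

For $|a|\ge1$ we can dispense with a) and b) at large ages. Let
\[
\nu_\tau=\sigma^2\sum_{i=0}^{\tau-1}a^{2i},
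\]
so that $\zeta_\tau$ has variance $\nu_{\tau+1}=a^2\nu_\tau+\sigma^2$. If
$|a|\ge1$, then $\nu_\tau\to\infty$ and $\nu_{\tau+1}/\nu_\tau\to a^2$. The
limit problem on the scale $z=s/\nu_\tau$ is given by $\kappa^b_0=v^b_0=0$ and
\begin{equation}\label{limit}
\begin{aligned}
\kappa^b_{n+1}&=1+\gamma\min\bigl\{\bar\kappa^b_n,\ p_1\bar\kappa^{b-1}_n+q_1m_n\bigr\},\\
v^b_{n+1}(z)&=z+\gamma\min\bigl\{\bar v^b_n(z),\ p_1\bar v^{b-1}_n(z)+q_1m_nz,\
p_2\bar v^b_n(z)+q_2\bar\kappa^b_n\bigr\}.
\end{aligned}
\end{equation}
Entries that contain $b-1$ are omitted when $b=0$. For each fixed $z$ this
recursion involves only the $B+1$ battery levels. For $b\ge1$, put
\[
\Gamma^b_n(z)=p_1\bar v^{b-1}_n(z)+q_1m_nz-p_2\bar v^b_n(z)-q_2\bar\kappa^b_n .
\]

\begin{proposition}\label{pr:limit}
Consider the Gaussian-quadratic case with $|a|\ge1$. The sequences
$\kappa^b_n,v^b_n,\Gamma^b_n$ have finite limits $\kappa^b,v^b,\Gamma^b$. For
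fixed $\tau<\infty$, $\dot V^b_\tau(s)\to m$ as $s\to\infty$. As
$\tau\to\infty$, locally uniformly in $z\ge0$,
\begin{equation}\label{scaled}
\frac{H^b_\tau(z\nu_\tau)-g^b_\tau}{\nu_\tau}\to a^2\bigl(\bar v^b(z)-\bar\kappa^b\bigr),
\qquad
\frac{\Delta^b_\tau(z\nu_\tau)}{\nu_\tau}\to a^2\Gamma^b(z).
\end{equation}
\end{proposition}

\begin{proof}
We first show that, for each $n$,
\begin{equation}\label{three}
\lim_{s\to\infty}\frac{V^b_{n,\tau}(s)}s=m_n\quad(\tau<\infty),\qquad
\lim_{s\to\infty}\frac{V^b_{n,\infty}(s)}s=\kappa^b_n,\qquad
\lim_{\tau\to\infty}\frac{V^b_{n,\tau}(z\nu_\tau)}{\nu_\tau}=v^b_n(z).
\end{equation}
This is clear for $n=0$. Assume it for $n$. The slope of $V_n$ is bounded
uniformly in $\tau$ and $b$, and $\E|(a\sqrt s+w)^2-a^2s|=O(1+\sqrt s)$. Hence
\[
H^b_{n,\tau}(s)=\bar V^b_{n,\tau+1}(a^2s)+O(1+\sqrt s),
\]
uniformly in $\tau$ and $b$. Dominated convergence gives
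$g^b_{n,\tau}/\nu_\tau\to a^2\bar\kappa^b_n$. Dividing~\eqref{Q} by $s$ or by
$\nu_\tau$ now gives~\eqref{three} for $n+1$.

By Proposition~\ref{pr:slope}c), these limits can be exchanged with
$n\to\infty$. So~\eqref{three} holds for $V$ with limits $m,\kappa^b,v^b$. The
same estimates for $H$ and $g$ give~\eqref{scaled}, locally uniformly because
the slopes are bounded. Finally, $V^b_\tau(s)/s\to m$ and concavity give
$\dot V^b_\tau(s)\to m$.
\end{proof}

\begin{theorem}\label{th:three}
Consider the Gaussian-quadratic case with finite optimal cost, $|a|\ge1$,
$p_1,p_2<1$, and any harvest distribution. There is $\tau_0$ such that the
threshold structure holds at every $(\tau,b)$ with $\tau\ge\tau_0$. At these
ages the downlink is the only optimal action above the threshold. Moreover,
\[
\lim_{\tau\to\infty}\frac{x^\star(\tau,b)^2}{\nu_\tau}=\theta_b,
\]
where $\theta_0=1$ and, for $b\ge1$, $\theta_b$ is the unique zero of
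$\Gamma^b$. These constants satisfy
\begin{equation}\label{theta}
1+\frac{\gamma q_1}{1-\gamma p_2}\le\theta_1\le\theta_2\le\dots\le\theta_B ,
\end{equation}
with equality throughout if $\pi_0=0$.
\end{theorem}

\begin{proof}
For $b=0$, the function $H^0_\tau-g^0_\tau$ has slope at least $a^2m$. By
Lemma~\ref{le:limit}b), its limit in~\eqref{scaled} changes sign at $z=1$ and
vanishes only there. This proves the claim for $b=0$. Now let $b\ge1$.

\emph{Step 1: localization.} By Lemma~\ref{le:limit}b), there is $\eta>0$ such
that $\Gamma^b<0$ on $[0,1+2\eta]$ for every $b\ge1$. The same lemma,
\eqref{idle} and~\eqref{scaled} show that for all large $\tau$:
\begin{itemize}
\item[L1)] $\Delta^b_\tau(s)<0$ whenever $s\le(1+2\eta)\nu_\tau$;
\item[L2)] at every battery level, the downlink is strictly better than idling
whenever $s\ge(1+\eta)\nu_\tau$.
\end{itemize}
We will prove that, for all large $\tau$,
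\begin{equation}\label{goal}
\dot\Delta^b_\tau(s)\ge a^2q_2/2\qquad\text{for all }s\ge(1+2\eta)\nu_\tau .
\end{equation}

\emph{Step 2: a formula for the slopes.} Fix a deterministic stationary policy
that minimizes $Q$. Let $s_0=s$ and $s_{t+1}=(a\sqrt{s_t}+w_t)^2+\xi_t$, with
independent variables $\xi_t$ as in Lemma~\ref{le:gauss}. Given $b_0=b$ and a
first action $u_0$, let $b_t$ follow the battery dynamics. For $t\ge1$, let
$u_t$ be the action of the policy at $(s_t,\tau+t,b_t)$. This is the path on
which every transmission fails.

Put $\rho_0=1$, $\rho_1=p_1$, $\rho_2=p_2$, and $r=1+\gamma m-m=\gamma q_2m$.
Differentiating~\eqref{Q} by Lemma~\ref{le:gauss} gives
\[
\dot Q^b_\tau(s;u_0)-m=r\one\{u_0\ne2\}
+\gamma\,\E\Bigl[\rho_{u_0}\bigl(\dot V^{b_1}_{\tau+1}(s_1)-m\bigr)
+q_1\one\{u_0=1\}\bigl(\dot V^{b_1}_1(s_1)-m\bigr)\Bigr].
\]
The concave function $V$ is differentiable outside a countable set. Where it is
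differentiable, its derivative equals that of $Q$ at any optimal action. Since
$s_t$ has a density for $t\ge1$, we may iterate. With
$\omega_t=\prod_{i<t}\gamma\rho_{u_i}$, we get for every $N\ge1$
\begin{equation}\label{path}
\begin{aligned}
\dot Q^b_\tau(s;u_0)-m=\E\Bigl[\,&r\sum_{t<N}\omega_t\one\{u_t\ne2\}
+\gamma q_1\sum_{t<N}\omega_t\one\{u_t=1\}\bigl(\dot V^{b_{t+1}}_1(s_{t+1})-m\bigr)\\
&+\omega_N\bigl(\dot V^{b_N}_{\tau+N}(s_N)-m\bigr)\Bigr].
\end{aligned}
\end{equation}

\emph{Step 3: coupling.} Run two such paths with the same $(s_t)$ and the same
harvests. The first has $u_0=1$. The second, marked by primes, has $u'_0=2$. Let
$K_t$ and $K'_t$ count their uplink attempts before time $t$. We claim that
\begin{equation}\label{order}
0\le b'_t-b_t\le K_t-K'_t\qquad(t\ge1).
\end{equation}
This holds at $t=1$. If $b'_t=b_t$, both paths take the same action,
so~\eqref{order} persists. If $b'_t>b_t$, then before truncation at $B$ the
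battery gap changes by $\one\{u_t=1\}-\one\{u'_t=1\}\ge-1$. The difference
$K_t-K'_t$ changes by the same amount. Truncation keeps the gap nonnegative and
cannot increase it. This proves~\eqref{order}.

Let $t_j$ and $t'_j$ be the times of the $j$th uplink attempts, possibly
infinite. By~\eqref{order}, $t_j\le t'_j$ for all $j$. Also $t_1=0<t'_1$.

Let $\Omega$ be the event that $s_t\ge(1+\eta)\nu_{\tau+t}$ for all $t\le N$.
On $\Omega$ neither path idles up to time $N$, by L2). Therefore
\[
\sum_{t<N}\omega_t\one\{u_t\ne2\}
=\sum_{j:\,t_j<N}(\gamma p_1)^{j-1}(\gamma p_2)^{t_j-j+1},
\]
and likewise for the primed path. Since $\gamma p_2<1$, the $j$th term is
nonincreasing in $t_j$. The first terms of the two paths differ by at least
$1-\gamma p_2$. Hence on $\Omega$ the first term of~\eqref{path} exceeds its
primed version by at least $r(1-\gamma p_2)=\gamma q_2$.

\emph{Step 4: the remaining terms.} Let $\rho=\gamma(p_1\vee p_2)$. Then
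$\rho<1$ by Proposition~\ref{pr:slope}b) and Lemma~\ref{le:limit}a). On
$\Omega$ the last term of~\eqref{path} lies in $[0,M\rho^N]$. Fix $N$ with
$M\rho^N\le\gamma q_2/4$, and let $\tau\to\infty$. On $\Omega$ the middle term
tends to zero uniformly, by Proposition~\ref{pr:limit}. For $t\le N$,
\[
\sqrt{s_t}\ge|a|^t\Bigl(\sqrt s-\sum_{i<N}|w_i|\Bigr),\qquad
\nu_{\tau+t}\le a^{2t}(\nu_\tau+N\sigma^2).
\]
Thus $\Prob(\Omega)\to1$, uniformly in $s\ge(1+2\eta)\nu_\tau$. Outside
$\Omega$ the integrand in~\eqref{path} is bounded by a constant that does not
depend on $s$ or $\tau$. Subtracting the two versions of~\eqref{path} gives
$\beta\dot\Delta^b_\tau(s)\ge3\gamma q_2/4-o(1)$, which proves~\eqref{goal}.

\emph{Step 5: conclusion.} By L1) and~\eqref{goal}, $\Delta^b_\tau$ has exactly
one zero, and this zero exceeds $(1+2\eta)\nu_\tau$. Below it the uplink
strictly beats the downlink. Above it the downlink strictly beats the uplink
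and, by L2), idling. By~\eqref{scaled} and~\eqref{goal}, $\Gamma^b$ has slope
at least $q_2/2$ on $[1+2\eta,\infty)$. So $\Gamma^b$ has a unique zero
$\theta_b$, and the scaled zeros converge to it. Lemma~\ref{le:limit}c) now
gives~\eqref{theta} and the case of equality.
\end{proof}

\subsection{Failure of the Threshold Structure}
In the next example the sensor holds a unit of energy that it is unlikely to
replace. At a moderate state it keeps this unit and tries the stale packet. At
a larger state it spends the unit on a new packet.

\begin{theorem}\label{th:four}
Consider the Gaussian-quadratic case with
\[
\sigma=1,\quad B=1,\quad a=\sqrt{1+k^{-2}},\quad\gamma=1-k^{-3},\quad
p_1=0,\quad p_2=\pi_0=1-\epsilon,\quad\pi_1=\epsilon .
\]
For every sufficiently large $k$ there are an age $\tau$ and points $0<x'<x''$
such that the following holds for all sufficiently small $\epsilon>0$. The
downlink is the only optimal action at $(x',\tau,1)$, and the uplink is the
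only optimal action at $(x'',\tau,1)$.
\end{theorem}

\begin{proof}
The optimal cost is finite because $\gamma<1$. Note that
$\nu_t=k^2(a^{2t}-1)$.

\emph{Step 1: the limit $\epsilon\to0$.} Fix $k$ and an initial state
$(x,\tau,1)$. Realize a reset at time $i$ as $\sqrt{\nu_{\tau(i)+1}}\,w'_i$,
with independent standard normal variables $w'_i$. Under every policy,
\[
|x(t)|\le Z_t:=a^t|x|+\sum_{i<t}a^{t-1-i}\bigl(|w_i|+\sqrt{\nu_{\tau+i+1}}\,|w'_i|\bigr).
\]
Since $\E Z_t^2=O((t+1)^2a^{2t})$, we have
$\sum_t\beta^t(\E Z_t^2+\nu_{\tau+t})<\infty$.

The cost of idling forever is $U(x)=x^2/(1-\gamma)+\text{const}$. It satisfies
$U=c+\beta PU$ and $PU(x)-\E U(\zeta_\tau)=a^2(x^2-\nu_\tau)/(1-\gamma)$.
Telescoping $\beta^tU(x(t))$ shows that every policy has cost
\[
U(x)-\frac{\gamma\epsilon}{1-\gamma}\,\mathcal R,\qquad
\mathcal R=\E\sum_{t:\,u(t)=2}\beta^t\bigl(x(t)^2-\nu_{\tau(t)}\bigr).
\]
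So for $\epsilon>0$ the scheduler maximizes $\mathcal R$.

The system agrees with the system for $\epsilon=0$ until the first slot with a
good downlink or a nonzero harvest. This slot does not depend on the policy,
and it tends to infinity in probability as $\epsilon\to0$. By domination,
$\mathcal R$ converges to its value at $\epsilon=0$, uniformly over policies.
It therefore suffices to prove the two strict preferences for the problem of
maximizing $\mathcal R$ at $\epsilon=0$.

\emph{Step 2: a stopping problem.} At $\epsilon=0$ the state is the
uncontrolled process $x_t$, the packet is never delivered, and one uplink is
available. Using the uplink at once yields
\[
\sum_{j\ge1}\beta^j\,\E(x_j^2-\nu_j)^+=\frac{\gamma x^2}{1-\gamma}+\psi(x),
\qquad\psi(x):=\sum_{j\ge1}\beta^j\,\E(\nu_j-x_j^2)^+ .
\]
Before the uplink is used, the best reward at time $t$ is
$(x_t^2-\nu_{\tau+t})^+$. Put $\Theta=\beta\gamma/(1-\gamma)$ and
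\[
h_t=\Theta+k^{-3}x_t^2-(x_t^2\wedge\nu_{\tau+t}).
\]
Telescoping $\beta^t\gamma x_t^2/(1-\gamma)$ shows that the advantage of
postponing the uplink is
\begin{equation}\label{adv}
D(x)=\sup_{T\ge1}\E\Bigl[\sum_{t<T}\beta^th_t
+\one\{T<\infty\}\beta^T\psi(x_T)\Bigr]-\psi(x),
\end{equation}
where $T$ ranges over stopping times. If $D(x)<0$, the uplink is the only
optimal action. If $D(x)>0$ and $x^2>\nu_\tau$, the downlink is the only
optimal action.

From now on $k\to\infty$. The variable $y_t=x_t/a^t$ is normal with mean $x$
and variance at most $k^2$. The event $x_{t+j}^2\le\nu_j$ implies
$|y_{t+j}|\le k$. Hence, for $x\ge k^{3/2}/2$ and large $k$,
\[
\sum_{t\ge0}\beta^t\,\E\psi(x_t)
\le k^2\sum_{t\ge0,\,j\ge1}\gamma^{t+j}\,\Prob(|y_{t+j}|\le k)
\le k^8e^{-k/10}.
\]
So both $\psi$ terms in~\eqref{adv} are $o(1)$.

Let $\tau$ be the first age with $\nu_\tau\ge\Theta+k$. We have $\Theta\le k^3$,
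$\Theta\sim k^3$ and $\nu_\tau=a^2\nu_{\tau-1}+1$. Therefore
\[
\Theta+k\le\nu_\tau\le\Theta+3k .
\]

\emph{Step 3: the point $x'=\sqrt{\nu_\tau+1}$.} Here $h_0\ge-3k$. Also
$h_1\ge\Theta-(ax'+w)^2$ and $(ax')^2-\Theta=O(k)$, so
\[
\E h_1^+\ge2ax'\,\E(-w)^+-O(k)=\sqrt{2/\pi}\,ax'-O(k).
\]
Take $T=2$ if $h_1>0$, and $T=1$ otherwise. Since $x'\sim k^{3/2}$, we get
$D(x')\ge h_0+\beta\E h_1^+-o(1)>0$. As $(x')^2>\nu_\tau$, the downlink is the
only optimal action at $x'$.

\emph{Step 4: the point $x''=2\sqrt{\nu_\tau}$.} Here $h_0\le-k+5$. On the
event $G_t=\{|y_t-x''|\le\sqrt{\nu_\tau}\}$ we have
$a^{2t}\nu_\tau\le x_t^2\le9a^{2t}\nu_\tau$. Since also
$\nu_{\tau+t}\ge a^{2t}\nu_\tau$, on $G_t$
\[
h_t\le\Theta-a^{2t}(1-9k^{-3})\nu_\tau\le-k+10<0 .
\]
In all cases $h_t\le\Theta+k^{-3}a^{2t}y_t^2$, and
$\Prob(G_t^c)\le2e^{-k/3}$. The Cauchy--Schwarz inequality gives
$\beta^t\E h_t^+=O(\gamma^tk^3e^{-k/6})$, uniformly in $t$. Therefore
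\[
D(x'')\le h_0+\sum_{t\ge1}\beta^t\,\E h_t^++o(1)\le-k+5+o(1)<0.\qedhere
\]
\end{proof}

Since $Q$ is continuous, both preferences hold on intervals. Thus no optimal
stationary policy agrees almost everywhere with a threshold policy at this age
and battery level.

\section{Conclusion}
When energy arrives in every slot, the threshold theorem of~\cite{ds} needs
neither equal channels, nor Gaussian noise, nor a quadratic cost. When energy
is intermittent, and the model is Gaussian-quadratic, the structure holds at
all ages under the conditions of Theorem~\ref{th:two}. For $|a|\ge1$ and drop
probabilities below one it holds at all large ages, and Theorem~\ref{th:four}
shows that it can fail at the remaining ones. That example uses an uplink that
is much more reliable than the downlink. Whether the structure holds at every
age when $p_1=p_2$ and $\pi_0>0$, beyond the conditions of
Theorem~\ref{th:two}, remains open.

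\appendix
\section{Preliminary Lemmas}

\begin{lemma}\label{le:unimodal}
Under Assumption~\ref{as:shape}, let $f\in\cM$. Then $Pf\in\cM$, and
$\E f(\zeta_\tau)$ is nondecreasing in $\tau$. The value $+\infty$ is allowed.
\end{lemma}

\begin{proof}
The first claim is the one-dimensional case of Anderson's
inequality~\cite{anderson}. Indeed, the sublevel sets of $f$ are centered
intervals, and $\Prob(|ax+w|\le r)$ is even in $x$ and nonincreasing in $|x|$.
For the second claim, $\E f(\zeta_\tau)=(P^{\tau+1}f)(0)$, and
$(P^{\tau+2}f)(0)=\E(P^{\tau+1}f)(w)\ge(P^{\tau+1}f)(0)$.
\end{proof}

\begin{lemma}\label{le:gauss}
Let $w\sim\mathcal N(0,\sigma^2)$, and let $f\ge0$ be nondecreasing and concave
in $s=x^2$. Then $Pf$ is smooth, nondecreasing and concave in $s$, and
\[
\frac{d}{ds}(Pf)(s)=a^2\,\E\dot f(s_+),\qquad s_+=(a\sqrt s+w)^2+\xi,
\]
where $\xi$ is an independent exponential variable with mean $2\sigma^2$.
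Moreover $\E[\sigma^2/s_+]\le1$.
\end{lemma}

\begin{proof}
We use the classical Poisson representation of the noncentral chi-square law:
$(a\sqrt s+w)^2$ has the law of $Y_J$, where $Y_j\sim\sigma^2\chi^2_{1+2j}$ and
$J$ is Poisson with mean $a^2s/(2\sigma^2)$. The numbers $f_j=\E f(Y_j)$ grow
at most linearly. So the series $Pf=\E f_J$ can be differentiated termwise, and
its derivative is $\frac{a^2}{2\sigma^2}\E(f_{J+1}-f_J)$. Since $Y_j+\xi$ has
the law of $Y_{j+1}$,
\[
f_{j+1}-f_j=\E\int_0^\infty\dot f(Y_j+y)\,e^{-y/(2\sigma^2)}\,dy
=2\sigma^2\,\E\dot f(Y_j+\xi).
\]
This proves the formula. The variable $s_+\sim\sigma^2\chi^2_{3+2J}$ is
stochastically nondecreasing in $s$, and $\dot f$ is nonincreasing. Hence $Pf$
is concave. Also $\E[\sigma^2/s_+]\le\E[1/\chi^2_3]=1$.
\end{proof}

\begin{lemma}\label{le:limit}
Under the hypotheses of Theorem~\ref{th:three}, the following hold.

a) $d^b:=\bar\kappa^b-p_1\bar\kappa^{b-1}-q_1m>0$ for $b\ge1$, and
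$\gamma p_1<1$.

b) $v^b(z)=\kappa^bz$ for $z\le1$, and $\bar v^b(z)>\bar\kappa^b$ for $z>1$.
For $b\ge1$, $\Gamma^b<0$ on $[0,1]$.

c) For $z\ge1$, $\Gamma^b(z)$ is nonincreasing in $b$. At
$z_*=1+\gamma q_1m$ we have $\Gamma^1(z_*)\le0$. If $\pi_0=0$, then
$\Gamma^b(z_*)=0$ for all $b\ge1$.
\end{lemma}

\begin{proof}
By~\eqref{three}, $\kappa^b_n$ and $v^b_n$ are nonincreasing in $b$, and
$v^b_n$ has slope at least $m_n$.

a) Define $d^b_n$ from the $n$th iterates, so that $d^b_0=0$. Assume that
$d^b_n\ge0$ for all $b\ge1$. For $1\le j\le B$, \eqref{limit} gives
\begin{equation}\label{kap}
\kappa^j_{n+1}=1+\gamma(p_1\bar\kappa^{j-1}_n+q_1m_n),\qquad
\kappa^{j-1}_{n+1}\le1+\gamma\bar\kappa^{j-1}_n .
\end{equation}
Hence $\kappa^j_{n+1}-p_1\kappa^{j-1}_{n+1}-q_1m_{n+1}\ge\gamma q_1q_2m_n$. The
same bound holds with both superscripts equal to $B$, because
$\kappa^B_{n+1}\le\kappa^{B-1}_{n+1}$. Averaging over the harvest gives
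$d^b_{n+1}\ge\gamma q_1q_2m_n$. Thus $d^b\ge\gamma q_1q_2m>0$. Finally,
\eqref{kap} gives $\kappa^B\ge1+\gamma p_1\kappa^B$, so $\gamma p_1<1$.

b) Let $z\le1$, and assume $v^b_n(z)=\kappa^b_nz$ for all $b$. The third entry
in the recursion for $v$ is then at least the first, so
$v^b_{n+1}(z)=\kappa^b_{n+1}z$. For $z\ge1$, the slope bound gives
\begin{equation}\label{above}
\bar v^b_n(z)\ge\bar\kappa^b_n+m_n(z-1).
\end{equation}
Now let $n\to\infty$. On $[0,1]$ we get
$\Gamma^b(z)=-d^bz-q_2\bar\kappa^b(1-z)<0$.

c) Let $z\ge1$. By~\eqref{above}, the first entry in the recursion for $v$ is
at least the third. With the convention $\Gamma^0_n=+\infty$, for
$1\le j\le B$,
\begin{align*}
v^{j-1}_{n+1}&=z+\gamma\bigl[p_2\bar v^{j-1}_n+q_2\bar\kappa^{j-1}_n+(\Gamma^{j-1}_n\wedge0)\bigr],\\
v^{j}_{n+1}&=z+\gamma\bigl[p_1\bar v^{j-1}_n+q_1m_nz-(\Gamma^{j}_n\vee0)\bigr].
\end{align*}
We have $\Gamma^b_{n+1}=\sum_\ell\pi_\ell T_n(b+\ell)$, where
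\[
T_n(j)=p_1v^{(j-1)\wedge B}_{n+1}+q_1m_{n+1}z
-p_2v^{j\wedge B}_{n+1}-q_2\kappa^{j\wedge B}_{n+1}.
\]
Substituting the two expressions above and~\eqref{kap} gives, for
$1\le j\le B$,
\begin{equation}\label{T}
T_n(j)=q_2(z-1-\gamma q_1m_n)
+\gamma\bigl[p_1(\Gamma^{j-1}_n\wedge0)+p_2(\Gamma^j_n\vee0)\bigr].
\end{equation}
For $j>B$ we have $T_n(j)=T_n(B)-p_1(v^{B-1}_{n+1}-v^B_{n+1})\le T_n(B)$. So if
$\Gamma^b_n$ is nonincreasing in $b$, then $T_n$ is nonincreasing, and hence so
is $\Gamma^b_{n+1}$. Since $\Gamma^b_0=0$ for $b\ge1$, the first claim follows.

At $z=z_*$, letting $n\to\infty$ in $\Gamma^1_{n+1}\le T_n(1)$ gives
$\Gamma^1\le\gamma p_2(\Gamma^1\vee0)$. Hence $\Gamma^1(z_*)\le0$.

If $\pi_0=0$, the barred quantities do not depend on $b$, and only levels
$b\ge1$ enter them. The computation of~\eqref{T} then gives
$\Gamma^b=q_2(z-z_*)+\gamma\Lambda(\Gamma^b)$, with $\Lambda$ as
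in~\eqref{key}. Since $\gamma(p_1\vee p_2)<1$, this forces $\Gamma^b(z_*)=0$.
\end{proof}

\end{document}
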